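# SENSITIVE DISCOUNT OPTIMALITY AND THE FINITE PERIOD MARKOVIAN DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a Markovian decision model with $N$ states and finitely many actions. For discount factors just below 1, ties in the undiscounted $n$-period problem are broken by the derivatives of the return at 1. Let $\kappa(n)$ be the number of derivatives needed. For the infinite period problem the corresponding number is bounded in terms of $N$ alone, by a theorem of MILLER and VEINOTT. We show that this fails for finite periods, and we find the fastest possible growth of $\kappa(n)$ up to a constant factor in $N$. Every model, whatever its chain structure, has $\kappa(n)=O(n^{1-1/(2N)}\log^2 n)$. For every $d\ge2$, one fixed model with $O(d)$ states, rational data and no terminal reward has $\kappa(n)\ge n^{1-1/d}$ for all large $n$. Under a uniform mixing condition $\kappa(n)=O((\log n)^{4N-3})$, and growth at least of order $(\log n)^d$ occurs with $O(d)$ states and positive transition probabilities. For deterministic transitions $\kappa(n)\le 2N^2+1$.

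&nbsp;

A system moves among the states $1,\dots,N$. In state $i$ a finite set $A(i)$ of actions is available. Action $a$ earns the real reward $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. The system is run for $n$ periods, after which a terminal reward $V_0$ is paid, and rewards are discounted by a factor $\alpha$. A decision rule $f$ selects an action $f(i)\in A(i)$ in each state. A policy may be randomized and may depend on the past.

For the infinite period problem, BLACKWELL [3] proved that some stationary policy is optimal for all $\alpha$ near 1. MILLER and VEINOTT [9] and VEINOTT [12] showed how to recognize such a policy. One expands the returns in powers of the interest rate and compares them lexicographically, and the first $N+2$ coefficients suffice. This fact makes the hierarchy of sensitive optimality criteria finite. Recent work on the thresholds for these criteria, and on the dependence of the returns on $\alpha$, is in [1] and [6].

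HORDIJK and TIJMS [8] considered the finite period problem with $\alpha$ near 1 in order to carry error bounds for successive approximations over to the undiscounted model. Their theorem 2(b) says that, for each $n$, a decision rule which is optimal for a discount factor close enough to 1 is also optimal without discounting. They showed by an example that the converse fails. Thus a vanishing discount selects among the undiscounted optimal rules, and one may ask how far into the expansion one must go to make this selection. The returns are polynomials of degree at most $n$, so $n$ derivatives suffice. We know of no better bound in the literature. The infinite period theorem suggests one that does not depend on $n$.

We shall prove such a bound for deterministic transitions and show that in general there is none. In a single model with rational data, two actions can produce different reward streams whose first $n^{1-1/d}$ moments in time are equal, and this takes only $O(d)$ states. On the other hand, every model with $N$ states saves a power $n^{1/(2N)}$, up to logarithms, over the trivial bound. This upper bound needs no assumption on the chain structure or on the arithmetic nature of the data. Under uniform mixing the number of derivatives can still be unbounded, but its fastest growth is a power of $\log n$ with exponent proportional to $N$.

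The upper bounds come first. They rest on the fact that a suitably discounted difference of reward streams can set only few records. For the lower bounds we form a polynomial with a zero of high order in a chain of registers, and then build a model whose optimal actions operate these registers.

## DEFINITIONS AND PRELIMINARIES

Let $V_0(i,\alpha)=V_0(i)$, and for $0<\alpha\le1$ and $n\ge0$ put

$$Q_n(i,a,\alpha)=r(i,a)+\alpha\sum_j p_{ij}(a)V_n(j,\alpha),\qquad V_{n+1}(i,\alpha)=\max_{a\in A(i)}Q_n(i,a,\alpha).\tag{1}$$

Let $F_n(\alpha)$ be the set of decision rules attaining all the maxima in (1). We write $P(f)$ and $r(f)$ for the transition matrix and the reward vector of $f$.

Order the real polynomials by their values just to the left of 1. When (1) is carried out with polynomials, using this order, it produces polynomials $q_n(i,a)$ and $v_n(i)$. By induction they agree with $Q_n(i,a,\alpha)$ and $V_n(i,\alpha)$ on a left neighbourhood of 1 which depends on $n$. The *loss* of action $a$ is

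$$\Lambda_n(i,a)=v_{n+1}(i)-q_n(i,a).$$

For $\alpha<1$ near 1, the set $F_n(\alpha)$ consists of the rules whose losses vanish identically. The *order* of a nonzero rational function of $\alpha$ is the multiplicity of its zero at 1. Define

$$\kappa(n)=\max\{\operatorname{ord}\Lambda_m(i,a)\mid m<n,\ \Lambda_m(i,a)\ne0\},$$

with $\kappa(n)=0$ when all these losses vanish.

Our ordering of polynomials is the lexicographic ordering of their coefficients in powers of $1-\alpha$. The coefficients with indices $0,\dots,k$ therefore satisfy a closed recursion, obtained by truncating (1). This truncated recursion finds the sets $F_m(\alpha)$ for all $m<n$ and $\alpha$ near 1 if and only if $k\ge\kappa(n)$. The next theorem interprets $\kappa(n)$ in terms of policies.

THEOREM 1. *Let $v_n(i,R)$ be the expected $n$-period discounted return of a policy $R$, including the terminal reward. Then the polynomial $v_n(i)-v_n(i,R)$ is zero or has order at most $\kappa(n)$. If $\kappa(n)>0$, this order is attained for some policy, some state and some horizon not exceeding $n$.*

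*Proof.* Let $i_t,a_t$ be the successive states and actions, with $i_0=i$. By telescoping,

$$v_n(i)-v_n(i,R)=\sum_{t=0}^{n-1}\alpha^t\,E_R\,\Lambda_{n-1-t}(i_t,a_t).$$

All losses are nonnegative to the left of 1, so their leading terms cannot cancel. This gives the first assertion. For the second, take an action whose loss has order $\kappa(n)$ and continue with actions of zero loss. ∎

We call the model *uniformly mixing* if, for some $\nu$, every product of $\nu$ matrices $P(f)$ has a strictly positive column.

## THE DETERMINISTIC MODEL

Here the analogue of the Miller-Veinott theorem is true.

THEOREM 2. *If every $p_{ij}(a)$ is 0 or 1, then $\kappa(n)\le2N^2+1$ for all $n$ and all $V_0$.*

*Proof.* A walk is a feasible sequence of state-action pairs. Among the walks with a given initial state, final state and length, call *best* the one with the largest discounted reward polynomial. Ties are broken lexicographically by a fixed ordering of the state-action pairs. Every segment of a best walk is best, since otherwise it could be replaced by a better one. Also, $v_m(j)$ is the return of a best walk together with its terminal reward.

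Put $M=N^2$. There are at most $M$ best walks of length $M+1$. Hence there is a nonzero vector $(h_0,\dots,h_M)$ such that $\sum_s h_s\rho_{t-s}=0$ for any $M+1$ consecutive rewards $\rho_{t-M},\dots,\rho_t$ of any best walk.

Write a nonzero loss $\Lambda_{n-1}(i,a)$ as $\sum_{t=0}^n e_t\alpha^t$. The sequence $e_1,\dots,e_{n-1}$ is the difference of the reward sequences of two best walks. After multiplication by $\sum_s h_s\alpha^s$, only the powers $0,\dots,M$ and $n,\dots,n+M$ can remain. By Descartes' rule of signs, the product has at most $2M+1$ positive zeros, counted with multiplicity. ∎

## UPPER BOUNDS FOR THE STOCHASTIC MODEL

Let $e=\sum e_t\alpha^t$ be a polynomial and let $x>0$. We call $t$ an *$x$-record* if $e_t\ne0$ and $|e_t|x^t>|e_s|x^s$ for all $s<t$.

BORWEIN, ERDÉLYI and KÓS [5] proved that a polynomial of degree $n$ whose constant coefficient is largest in modulus has order $O(\sqrt n)$. We need a bound that allows several records. It combines an estimate on a short arc, as in BORWEIN and ERDÉLYI [4], with a Wronskian, as in VOORHOEVE and VAN DER POORTEN [13].

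THEOREM 3. *Let $e\neq0$ have degree at most $n$, order $k$, and exactly $J$ $x$-records. Put $B=2J^2\log(n+1)$.*

(a) *If $x>1$, then $k\le J+B/\log x$.*

(b) *If $x=\exp(-\gamma)$ with $0<\gamma\le1$, then $k\le J+8n\gamma+5B/\gamma$.*

*Proof.* We may assume $k\ge J$. Let $f(z)=\sum c_tz^t$ be $e(xz)$, normalized so that $\max|c_t|=1$. Let $s_1<\dots<s_J$ be the records, so that $|c_{s_J}|=1$. Cutting the sum at the records gives

$$f(z)=\sum_{j=1}^J c_{s_j}z^{s_j}g_j(z),$$

where $g_j(0)=1$ and all coefficients of $g_j$ have modulus at most 1. With $\partial=z\,d/dz$, define the polynomial

$$W(z)=\det\big[z^{-s_j}\partial^{\,l}(z^{s_j}g_j)\big]_{0\le l<J,\ 1\le j\le J}.$$

The number $W(0)$ is the Vandermonde determinant of $s_1,\dots,s_J$, so $|W(0)|\ge1$. For $|z|\le1$ each entry has modulus at most $(n+1)^J$. Hence $|W(z)|\le J!\,(n+1)^{J^2}\le\exp B$ there. For $z\neq0$, column operations allow us to replace the last column by the entries

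$$z^{-s_J}\partial^{\,l}f(z)/c_{s_J},\qquad 0\le l<J.\tag{2}$$

Each of these vanishes at $1/x$ with multiplicity at least $k-J$.

(a) The point $1/x$ lies in the unit disc, and Jensen's inequality gives $(k-J)\log x\le B$.

(b) Substitute $z=\exp w$ in (2). The resulting entire functions are bounded by $(n+1)^J\exp(5n\gamma)$ on the disc $|w-\gamma|\le4\gamma$, and they vanish at its centre with multiplicity at least $k-J$. By Schwarz's lemma the bound improves by a factor $2^{J-k}$ on $|w-\gamma|\le2\gamma$. Therefore

$$\log|W(z)|\le B+5n\gamma-(k-J)\log2\qquad(|z|=1,\ |\arg z|\le\gamma).$$

The mean of $\log|W|$ over the unit circle is at least $\log|W(0)|\ge0$. Thus

$$0\le B+(\gamma/\pi)\{5n\gamma-(k-J)\log2\},$$

which proves (b). ∎

In the rest of this section, $C$ denotes positive constants which depend only on the rewards and the transition probabilities.

THEOREM 4. *Every model has a constant $\delta\in[\frac12,1]$, with $\delta<1$ if the model is uniformly mixing, for which the following holds. Let $n\ge2$, and let $\Lambda_{n-1}(i,a)$ be a nonzero loss of order $k\ge1$. Then there is a nonzero real polynomial of degree at most $n$ and order at least $k$ which, for each $0<\gamma\le1$ and $x=\delta^{-1}\exp(-\gamma)$, has at most*

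$$2+(C\gamma^{-1}\log^2n)^{N-1}$$

*$x$-records.*

*Proof.* Choose rules $f_m$ with zero losses $\Lambda_m$. Put $P_t=P(f_{n-1-t})$ and $r_t=r(f_{n-1-t})$. Let $\mu$ be the difference of the transition rows of the actions $f_{n-1}(i)$ and $a$ in state $i$. Then $\Lambda_{n-1}(i,a)=\sum_{t=0}^ne_t\alpha^t$, where $e_0$ is a difference of two rewards and

$$e_t=\mu P_1\cdots P_{t-1}r_t\qquad(1\le t<n).\tag{3}$$

Since $k\ge1$, we have $e_n=-\sum_{t<n}e_t$. So $V_0$ plays no further part.

*Step 1: passage to algebraic data.* The rewards and transition probabilities generate a real field $\mathbb Q(\theta,\zeta)$. Here $\theta$ is a finite, possibly empty, transcendence basis, and $\zeta$ can be chosen with a monic minimal polynomial over $\mathbb Z[\theta]$, of degree $g$ say. Choose $0\ne D\in\mathbb Z[\theta]$ such that $Dy\in\mathbb Z[\theta,\zeta]$ for every reward or transition probability $y$.

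Since $\zeta$ is a simple root, it continues to a real root $\zeta'$ when $\theta$ is replaced by any point $\theta'$ of a small cube around $\theta$. If the cube is small enough, the substitution defines a ring homomorphism

$$\sigma:\mathbb Z[\theta,\zeta,1/D]\to\mathbb R$$

which keeps the rewards bounded by $C$ and sends each positive transition probability to at least half its value. So $\sigma$ sends stochastic matrices to stochastic matrices with the same zeros. It also preserves the equations $\sum_t\binom tl e_t=0$ for $l<k$.

Some $e_t$ with $t<n$ is nonzero. On the basis $1,\zeta,\dots,\zeta^{g-1}$, multiplication by $D^ne_t$ has a matrix over $\mathbb Z[\theta]$. Its determinant is a nonzero polynomial of degree at most $Cn$. Such a polynomial cannot vanish on a grid with more than $Cn$ points in each direction. We can therefore choose $\theta'$ in the cube, rational with a common denominator $M\le Cn$, at which the determinant is nonzero. Then $\sigma(e_t)\ne0$, since $\sigma(D^ne_t)$ is an eigenvalue of the matrix at $\theta'$.

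In the same way each $\sigma(Dy)$ is an eigenvalue of a bounded rational matrix whose denominators divide a fixed power of $M$. Hence there is a positive integer $E\le n^C$ such that all the numbers $E\sigma(y)$ are algebraic integers of $\mathbb Q(\zeta')$, with all conjugates at most $n^C$ in modulus. This field has degree at most $g$.

We take $\sum\sigma(e_t)\alpha^t$ as the required polynomial. From now on all quantities are replaced by their images under $\sigma$, so (3) remains valid. Put

$$w(s,t)=P_s\cdots P_{t-1}r_t\qquad(1\le s\le t<n),$$

and let $\mathbf 1$ be the vector of ones. Consider a nonzero minor $\Delta$ formed from columns among $\mathbf 1,w(s,s),\dots,w(s,s+h)$. Then $E^{N(h+1)}\Delta$ is an algebraic integer whose conjugates have modulus at most $n^{C(h+1)}$. Its norm is a nonzero integer, and so

$$|\Delta|\ge n^{-C(h+1)}.\tag{4}$$

The vectors $w(s,t)$ are bounded by $C$. Moreover,

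$$\max_jw(s,t)_j-\min_jw(s,t)_j\le C\delta^{t-s}.\tag{5}$$

This always holds with $\delta=1$. Under uniform mixing it holds with a fixed $\delta\in[\frac12,1)$, because each product of $\nu$ matrices has a column bounded away from zero.

*Step 2: the distances between records.* Let $S$ be the set of $x$-records in $[1,n-1]$, and fix $s\in S$. Let $t_1<t_2<\cdots$ be the times $t\in[s,n-1]$ at which $w(s,t)$ is not in the span of $\mathbf 1,w(s,s),\dots,w(s,t-1)$. There are at most $N-1$ such times. The row vector $\mu P_1\cdots P_{s-1}$ annihilates $\mathbf 1$ and takes the value $e_t$ on $w(s,t)$. Since $e_s\ne0$, we have $t_1=s$.

Let $t\in S$ with $t>s$, and let $t_l$ be the last of these times not exceeding $t$. Suppose $t>t_l$. By (5) we can subtract a multiple of $\mathbf 1$ from $w(s,t)$ so as to leave a vector bounded by $C\delta^{t-s}$. Expand this vector in the basis $\mathbf 1,w(s,t_1),\dots,w(s,t_l)$. Cramer's rule and (4) give

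$$|e_t|\le n^{C(t_l-s+1)}\,\delta^{t-s}\max_{j\le l}|e_{t_j}|.$$

As $t$ is a record and $x\ge\exp(-1)$, the maximum is at most $|e_t|\,x^{t-s}\exp(t_l-s)$. Since $\delta x=\exp(-\gamma)$, it follows that

$$\gamma(t-s)\le C(t_l-s+1)\log n.$$

Put $u_l=\max(1,t_l-s)$. With a suitable $H=C\gamma^{-1}\log n\geq1$ we obtain

$$u_l\le t-s\le Hu_l,\tag{6}$$

and this also holds when $t=t_l$. Thus the distances from $s$ to the later elements of $S$ lie in at most $N-1$ intervals $[u_l,Hu_l]$.

*Step 3: counting.* Split $S$ into a left part, consisting of the elements below the midpoint of $\min S$ and $\max S$, and a right part. Split each part in the same way, until only singletons remain. Diameters are at least halved at each stage. Each $s\in S$ is therefore determined by a word of left and right turns, which we pad with right turns to length $1+\lfloor\log_2n\rfloor$.

Suppose $s$ turns left in a set with diameter $b$ and largest element $t$. Then $b/2<t-s\le b$. By (6), $u_l\le b<2Hu_l$ for some $l$. For each $l$ the stages with such a diameter are consecutive, and there are at most $2+\log_2H$ of them. So all the left turns of $s$ lie in $N-1$ windows of this length. Counting the positions and contents of these windows gives

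$$|S|\le\{4H(1+\log_2n)\}^{N-1}.$$

The only other possible records are $0$ and $n$. ∎

THEOREM 5. *For every model there is a constant $C$ such that, for all $V_0$ and all $n\ge2$:*

(a) $\kappa(n)\le Cn^{1-1/(2N)}\log^2n$.

(b) $\kappa(n)\le C(\log n)^{4N-3}$ *if the model is uniformly mixing.*

*Proof.* Both bounds increase with $n$, and $\kappa(n)\le n$. So it suffices to bound the order $k\geq1$ of a nonzero loss $\Lambda_{n-1}(i,a)$ for large $n$.

(a) The proof of theorem 4 is valid with $\delta=1$ for every model. Take $\gamma=n^{-1/(2N)}\log^2n$. Then $J\le Cn^{(N-1)/(2N)}$, and theorem 3(b) gives the assertion.

(b) Take $x=\delta^{-1/2}>1$, so that $\gamma$ is a constant. Then $J\le C(\log n)^{2N-2}$, and theorem 3(a) applies. ∎

## A CHAIN OF REGISTERS

We turn to the lower bounds. An *instruction* is one of the seven pairs

$$(a,b)=(1,0)\quad\text{or}\quad(a,b)\in\{0,\tfrac12\}\times\{0,\tfrac14,-\tfrac14\}.$$

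We call $(1,0)$ *hold* and $(0,0)$ *clear*. Fix $\delta\in\{1,\frac12\}$. The registers $X_1,X_2,\dots$ start at zero, and at step $t$ each of them executes an instruction of its own:

$$X_h(t+1)=aX_h(t)+bX_{h-1}(t),\qquad X_0(t)=(\delta\alpha)^{-t}.\tag{7}$$

The aim is to form a high difference of the sequence $X_0$. Multiplying each term separately by its binomial coefficient would take too long, so the multiplications are shared within nested blocks. The resulting exchange of registers for time resembles the checkpointing of GRIEWANK [7].

THEOREM 6. *Let $m\ge2$. For $l=1,\dots,d$ let $0=u_l(0)<\dots<u_l(m)$ be integers with gaps $g_l(j)=u_l(j+1)-u_l(j)$, and suppose $g_{l+1}(j)\ge u_l(m)$ for $l<d$ and all $j$. For $c\in\{0,\dots,m-1\}^d$ let $K_l(c)$ be an integer which depends only on $c_l,\dots,c_d$ and satisfies $|K_l(c)|<2^{g_l(c_l)}$. Put $t_l=t_{l-1}+u_l(m)+2$. Then there is a table of instructions for $3d$ registers and $t_d-t_0$ steps which, when started at any time $t_0$, gives*

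$$X_{3d}(t_d)=2^{-d(m+4)}\sum_c\Big\{\prod_{l=1}^d2^{c_l-g_l(c_l)}K_l(c)\Big\}\,X_0\Big(t_0+\sum_{l=1}^du_l(c_l)\Big).\tag{8}$$

*Proof.* Put $o_l(c)=\sum_{j>l}u_j(c_j)$ and $\Phi_l(c)=X_{3l}(t_l+o_l(c))$. Fix $l\geq1$. For each $(c_l,\dots,c_d)$ write $\tau=t_{l-1}+o_{l-1}(c)$ and $g=g_l(c_l)$. By the condition on the gaps, the intervals $[\tau,\tau+g)$ are disjoint, and those with the same $(c_{l+1},\dots,c_d)$ are consecutive. For each interval we prescribe the following instructions. All unspecified instructions are hold.

Register $3l-2$ executes $(0,\frac14)$ at step $\tau$. It then contains $\Phi_{l-1}(c)/4$ at times $\tau+1,\dots,\tau+g$.

Register $3l-1$ works during steps $\tau+1,\dots,\tau+g$. It uses $a=0$ at the first of these steps and $a=\frac12$ at the others. Its values of $4b$ are the $g$ binary digits of $|K_l(c)|$, least significant first, multiplied by the sign of $K_l(c)$. At time $\tau+g+1$ it contains $2^{-g-3}K_l(c)\Phi_{l-1}(c)$.

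Register $3l$ executes, at step $\tau+g+1$, the instruction $(0,\frac14)$ if $c_l=0$ and $(\frac12,\frac14)$ otherwise.

For $c_l=m-1$ we have $\tau+g+2=t_l+o_l(c)\le t_d$. Hence

$$\Phi_l(c)=2^{-m-4}\sum_{c_l=0}^{m-1}2^{c_l-g_l(c_l)}K_l(c)\,\Phi_{l-1}(c),$$

and (8) follows by induction on $l$. ∎

THEOREM 7. *Fix $d\ge2$. For each $m=2,4,8,\dots$ there is a table of instructions for $3d$ registers which, whenever it is started, leaves in $X_{3d}$ a nonzero function of order at least $m^d-1$. A multitape Turing machine with input $(d,m)$ writes the table in time $m^{d+1}(\log 2m)^{O(1)}$ if $\delta=1$, and in time $2^{O(m)}$ if $\delta=\frac12$. The implied constants may depend on $d$.*

*Proof.* The table of theorem 6 has at most $2u_d(m)+2d$ steps.

Let $\delta=1$. Put

$$k=m^d-1,\qquad L=m(1+d\log_2m),\qquad u_l(j)=jm^{l-1}L,\qquad j(c)=\sum_lc_lm^{l-1}.$$

The gaps $g_l=m^{l-1}L$ are constant and satisfy the hypothesis. For $0\le l\le d$, let $[j_0,j_1]$ be the range of $j(c')$ over those $c'$ which agree with $c$ beyond coordinate $l$. Put $G_l(c)=j_1!\,(k-j_0)!$. Define

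$$K_l(c)=2^{m-1-c_l}\,G_l(c)/G_{l-1}(c),$$

with an extra factor $(-1)^{j(c)}$ when $l=1$. The quotient $G_l/G_{l-1}$ is a product of fewer than $m^l$ integers from $[1,k]$. Hence $|K_l|<2^m m^{dm^l}\le2^{g_l}$, as required. The quotients telescope to $G_d/G_0=k!\binom k{j(c)}$. So (8) is a nonzero constant multiple of

$$\alpha^{-t_0}(1-\alpha^{-L})^k,$$

which has order $k$.

This table has $O(m^{d+1}\log m)$ steps. Two $b$-digit integers can be multiplied on a multitape machine in time $O(b\log^2b)$ [10]. A balanced product tree therefore computes $K_l(c)$ in time $g_l(\log 2m)^{O(1)}$, and this number fills $g_l$ entries of the table. Positions in the table are kept by binary counters. This gives the stated time.

Now let $\delta=\frac12$. Put

$$L=dm(m^{2d}+1)+1,\qquad L_l=2^{(l-1)m}L,\qquad u_l(j)=(2^j-1)L_l.$$

Then $g_l(j)=u_l(j)+L_l$, and the condition on the gaps holds. The numbers $j(c)=\sum_lu_l(c_l)/L$ are $m^d$ distinct integers in $[0,2^{dm})$. Let $G(c)$ be the cofactors of the last row of their Vandermonde matrix. These are nonzero integers with

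$$|G(c)|\le2^{dm\cdot m^{2d}},\qquad\sum_cG(c)\,j(c)^s=0\quad(0\le s\le m^d-2).$$

Take $K_1(c)=2^{dm-c_1-\dots-c_d}G(c)$ and $K_l=1$ for $l>1$. Then $|K_1|<2^L$. Since $X_0(t)=2^t\alpha^{-t}$ and $u_l(j)-g_l(j)$ does not depend on $j$, the expression (8) is a nonzero constant multiple of

$$\alpha^{-t_0}\sum_cG(c)\,\alpha^{-Lj(c)}.$$

This has order at least $m^d-1$. The table has $2^{O(m)}$ steps and can be written in time polynomial in its length. ∎

## LOWER BOUNDS IN A FIXED MODEL

It remains to have all these tables executed by the optimal actions of one model. We code stacks by real numbers as SIEGELMANN and SONTAG [11] do. BALAJI et al. [2] have used successive approximations to evaluate straight-line programs, in models whose size grows with the program. An extra difficulty here is that a register must be able to hold its contents without attenuation. The action which does so can send no probability to the states that direct the computation, and yet it must be optimal at exactly the right times.

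A *stack program* is a deterministic automaton with a finite control and $q$ stacks, which runs forever from a fixed finite configuration. In each control state it reads the top symbols of a specified set of stacks. The control state and the symbols read form a *situation*. The situation determines the next control state, the pops and pushes, and an instruction which is emitted. Only stacks that have been read may be popped. We impose two conditions:

(i) Exactly one situation emits hold.

(ii) Steps 0 and 1 emit clear. Moreover, if $T(t)$ is the last step before $t$ that emits clear, with $T(0)=0$, then $t\le2T(t)+2$.

THEOREM 8. *Let the registers $X_1,\dots,X_D$ in (7) be driven by $D$ stack programs with $q$ stacks each. Then there is a model with $D(2q+7)+4$ states, rational data and $V_0=0$ such that*

$$\kappa(t+1)\ge1+\operatorname{ord}X_D(t)\quad\text{whenever }X_D(t)\ne0.$$

*If $\delta=\frac12$, all its transition probabilities are positive.*

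*Proof.*

*Step 1: scores.* Consider one of the programs. Number the stack symbols $0,\dots,\omega$, with 0 as the blank. Code a stack $w_0w_1\cdots$, whose top is $w_0$, by $\sum_u w_u(4\omega+1)^{-u}$. The code lies in $[w_0,w_0+\frac14]$. Code the control state by an integer. In situation $j$ the vector $\xi$ of these $q+1$ codes is updated by a rational affine map $M_j$.

For a code $y$ and an integer $w$ consider the affine expression $2wy-w^2=y^2-(y-w)^2$. It is largest when $w$ is the true top symbol or control state, with a margin of at least $\frac12$. Define the score $\psi_j(\xi)$ by adding these expressions for the control state and the symbols which make up situation $j$. Give the term of the control state a large weight. Then the true situation has the largest score, with a fixed margin.

Call the situation that emits hold $j=0$, and subtract $\psi_0$ from all scores. Rescale the coordinates and the scores, and append a coordinate $\xi^0=1$, with $M_j^0=1$. Write $\|\varphi\|$ for the sum of the moduli of the coefficients of $\varphi=\sum_i\varphi_i\xi^i$. Let $\xi_t$ and $j_t$ be the vector and the situation at time $t$. We may then assume, with one $\eta\in(0,\frac12]$ for all $D$ programs, that

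$$|\xi_t^i|\le1,\qquad\psi_0=0,\qquad\|\psi_j\|\le\tfrac14,\qquad\psi_{j_t}(\xi_t)\ge\psi_j(\xi_t)+\eta\quad(j\ne j_t).\tag{9}$$

Choose a rational $\lambda_D>0$ such that $\lambda_D\|M_j^i\|\le\eta/8$ for all programs and all $i,j$. In particular $\lambda_D\le\eta/8$. Put

$$\lambda_{h-1}=\lambda_h^6,\qquad A_h(t)=\lambda_h^{t+1},\qquad\varepsilon=\lambda_0^2/2.$$

*Step 2: the model.* We first define auxiliary transition probabilities $p^0$. For each $h=1,\dots,D$ take states $s$ and $x_i^\pm$ $(0\le i\le q+1)$, on which we suppress the index $h$, and states $y_h^\pm$. For $\|\varphi\|\le1$, let $\Pi[\varphi]$ be the distribution which puts mass $|\varphi_i|$ on $x_i^{\operatorname{sign}\varphi_i}$ and the remaining mass on $s$.

The actions in these states are the situations $j$ of program $h$. Let $j$ emit $(a,b)$.

* From $s$ the next state has distribution $\Pi[\psi_j]$.
* From $x_i^\pm$ it has distribution $\Pi[\psi_j\pm\lambda_hM_j^i]$.
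* From $y_h^\pm$ the system stays with probability $a$. If $j\ne0$, it moves to $y_{h-1}^\pm$ with probability $(1-a)/4+b/2$, to $y_{h-1}^\mp$ with probability $(1-a)/4-b/2$, and according to $\Pi[\psi_j/(1-a)]$ with probability $(1-a)/2$.

There are four further states. The state $y_0^+$ leads to a state $y'$, which leads to the absorbing state $y_0^-$. The last state $o$ has two actions, leading to $y_D^+$ and to $y_D^-$.

Let $r^0(y_0^+)=-\varepsilon$, $r^0(y')=\varepsilon/\delta$, and $r^0=0$ elsewhere. Let $U(x_i^\pm)=\pm\lambda_h\xi_0^i$, and $U=0$ elsewhere. In the notation of (1), the model is

$$p_{ij}(a)=\delta p^0_{ij}(a)+\frac{1-\delta}N,\qquad r(i,a)=r^0(i)+\delta\sum_jp^0_{ij}(a)U(j)-U(i),\qquad V_0=0.\tag{10}$$

The relative values $W_t(i,\alpha)=V_t(i,\alpha)-V_t(y_0^-,\alpha)$ satisfy

$$W_{t+1}(i,\alpha)=\max_a\Big\{r(i,a)+\delta\alpha\sum_jp^0_{ij}(a)W_t(j,\alpha)\Big\},\tag{11}$$

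with the same maximizing actions as (1). In particular,

$$W_1(y_0^+,\alpha)=-\varepsilon,\qquad W_t(y_0^+,\alpha)=\varepsilon(\alpha-1)\quad(t\ge2).$$

*Step 3: the optimal actions for $\alpha=1$.* Put $Z_t=\delta^{-t}(W_t(\cdot,1)+U)$. Then $Z_0=U$. In the states belonging to the programs, (11) says that $Z_{t+1}$ is the largest $p^0$-expectation of $Z_t$ over the actions. We claim that $j_t$ is the only maximizing action in each of these states.

Fix $h$ and write $A=A_h$. Define $S(0)=0$ and $S(t+1)=S(t)+A(t)\psi_{j_t}(\xi_t)$. Then

$$Z_t(s)=S(t),\qquad Z_t(x_i^\pm)=S(t)\pm A(t)\xi_t^i.\tag{12}$$

Indeed, (12) holds at $t=0$. If it holds at $t$, the expectation of $Z_t$ under $\Pi[\varphi]$ is $S(t)+A(t)\varphi(\xi_t)$. The terms $\pm\lambda_hM_j^i(\xi_t)$ have modulus at most $\eta/8$. So by (9) the only maximizer in $s$ and in $x_i^\pm$ is $j_t$, and (12) follows at $t+1$.

The sequence $S(t)$ has a limit $S_h^*$, and $|S(t)-S_h^*|\le A(t)/2$. Put $Y_0=0$ and $Y_h=(S_h^*+Y_{h-1})/2$. We prove the claim for $y_h^\pm$, together with

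$$|Z_t(y_h^\pm)-Y_h|\le A_h(t)\qquad(t\ge0),\tag{13}$$

by induction on $h$. For $h=0$, the only nonzero value is $Z_1(y_0^+)=-\varepsilon/\delta$, and (13) holds by the choice of $\varepsilon$.

For $h\ge1$ put

$$E^\pm(t)=Z_t(y_h^\pm)-\tfrac12\{S(t)+Y_{h-1}\}.$$

The value of action $j$ in $y_h^\pm$ is

$$\tfrac12\{S(t)+Y_{h-1}+A(t)\psi_j(\xi_t)\}+aE^\pm(t)+\tfrac12(1-a)E',\tag{14}$$

where $E'$ is a weighted mean of the two numbers $Z_t(y_{h-1}^\pm)-Y_{h-1}$. Thus $|E'|\le A_{h-1}(t)$. Formula (14) is also valid for the action hold, because then $a=1$ and $\psi_0=0$.

We show by induction on $t$ that $|E^\pm(t)|\le A_{h-1}(T(t))$. For $t=0$ we have $E^\pm(0)=-Y_{h-1}/2$, and the bound follows from (13) for $h-1$. Assume it at $t$. By (ii), $t+1\le3(T(t)+1)$. So the last two terms of (14) have a sum of modulus at most

$$A_{h-1}(T(t))\le A(t)^2\le\eta A(t)/8.$$

The first term of (14) favours $j_t$ by at least $\eta A(t)/2$. Hence $j_t$ is the only maximizer, and

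$$E^\pm(t+1)=aE^\pm(t)+\tfrac12(1-a)E'.$$

This has modulus at most $A_{h-1}(T(t))$, and at most $A_{h-1}(t)$ if step $t$ emits clear. The induction on $t$ is complete. Finally, the left side of (13) is at most $A(t)^2+A(t)/4\le A(t)$. This completes the induction on $h$ and proves the claim.

*Step 4: discount factors near 1.* Fix a horizon. By theorem 2(b) of [8], or simply by continuity, the unique maximizers just found remain the maximizers up to that horizon for all $\alpha$ near 1. Put

$$\Delta_h(t)=v_t(y_h^+)-v_t(y_h^-).$$

For $h\geq1$, each action earns the same reward in $y_h^+$ as in $y_h^-$. So (11) gives

$$\Delta_h(t+1)=\delta\alpha\{a\Delta_h(t)+b\Delta_{h-1}(t)\},$$

where $(a,b)$ is the instruction emitted by program $h$ at step $t$. Also $\Delta_0(t)=\varepsilon(\alpha-1)$ for $t\ge2$, while $\Delta_0(0)$ and $\Delta_0(1)$ are never used, by (ii). Comparison with (7) yields

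$$\Delta_D(t)=\varepsilon(\alpha-1)(\delta\alpha)^tX_D(t).$$

One of the two losses $\Lambda_t(o,\cdot)$ equals $\pm\delta\alpha\Delta_D(t)$, and the theorem follows. ∎

THEOREM 9. *There is an absolute constant $c_0$ such that, for every $d\ge2$, the following models exist. Each has at most $c_0d$ states, rational rewards and transition probabilities, and $V_0=0$.*

(a) *A model with $\kappa(n)\ge n^{1-1/d}$ for all large $n$.*

(b) *A model with all transition probabilities positive and $\kappa(n)\ge c(\log n)^d$ for some $c>0$ and all large $n$.*

*Proof.* Take $\delta=1$ for (a) and $\delta=\frac12$ for (b). We describe $D=3d$ stack programs, which work in rounds $m=2,4,8,\dots$.

In the first part of a round, each program simulates the machine of theorem 7, using two stacks for each tape. It then puts an end marker on an extra stack and scans the table backwards. It pushes the instructions for its own register on the extra stack and spends an idle step on each of the other instructions. Throughout this part it emits clear and does not read the extra stack.

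In the second part the program remains in one control state and reads only the extra stack. It pops and emits one instruction at each step. On reaching the marker it removes it, emits clear and begins the next round.

All $D$ programs take the same number of steps in each part, so the registers execute the table together. Condition (i) holds by construction. Condition (ii) holds because pushing the instructions takes at least as long as emitting them. The number of stacks does not depend on $d$. Hence theorem 8 gives a model with $O(d)$ states, in which $\kappa(n)\ge m^d$ as soon as round $m$ has ended before time $n$.

(a) Round $m$ ends by time $m^{d+1}(\log2m)^{O(1)}$. Hence $\kappa(n)\ge n^{d/(d+1)}(\log n)^{-O(1)}$, which exceeds $n^{1-1/d}$ for large $n$.

(b) Round $m$ ends by time $2^{O(m)}$, so we may take $m$ of the order of $\log n$. ∎

Unused absorbing states may be added to $p^0$ before (10) is applied. Theorems 5 and 9 therefore give the following result.

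COROLLARY. *There is an absolute constant $c_1$ such that, for all large $N$,*

$$1-\frac{c_1}N\ \le\ \sup\ \limsup_{n\to\infty}\frac{\log(1+\kappa(n))}{\log n}\ \le\ 1-\frac1{2N},$$

*where the supremum is over all models with $N$ states, and*

$$\frac N{c_1}\ \le\ \sup\ \limsup_{n\to\infty}\frac{\log(1+\kappa(n))}{\log\log n}\ \le\ 4N-3,$$

*where the supremum is over the uniformly mixing ones. Both statements remain true when the data are required to be rational and $V_0=0$.*

*Remark 1.* In the model of theorem 9(b), the upper and lower bounds of [8] on the average return approach each other geometrically, and a fixed number of coefficients settles the infinite period problem. Even so, no fixed truncation of (1) finds the sets $F_n(\alpha)$ near $\alpha=1$ for all $n$.

*Remark 2.* We have not determined the best constants in the exponents of the corollary, nor whether the bound of theorem 2 must be quadratic in $N$. The constant in theorem 5 depends on the rewards and transition probabilities. The theorem does not assert a bound that is uniform over all models with $N$ states.

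## REFERENCES

1. X. ALLAMIGEON, S. GAUBERT, J. GRAND-CLÉMENT and R. KATZ, "Sharper Bounds on the Thresholds for Sensitive and Blackwell Optimality", arXiv:2610.10295 (2026).
2. N. BALAJI, S. KIEFER, P. NOVOTNÝ, G.A. PÉREZ and M. SHIRMOHAMMADI, "On the Complexity of Value Iteration", *Proc. ICALP* (2019).
3. D. BLACKWELL, "Discrete Dynamic Programming", *Ann. Math. Stat.* 33, 719-726 (1962).
4. P. BORWEIN and T. ERDÉLYI, "Littlewood-Type Problems on Subarcs of the Unit Circle", *Indiana Univ. Math. J.* 46, 1323-1346 (1997).
5. P. BORWEIN, T. ERDÉLYI and G. KÓS, "Littlewood-Type Problems on [0,1]", *Proc. London Math. Soc.* 79, 22-46 (1999).
6. E.A. FEINBERG and G. HE, "Differential Properties of Objective and Value Functions for Discounted Markov Decision Processes with Finite State and Action Sets", arXiv:2610.39326 (2026).
7. A. GRIEWANK, "Achieving Logarithmic Growth of Temporal and Spatial Complexity in Reverse Automatic Differentiation", *Optim. Methods Softw.* 1, 35-54 (1992).
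8. A. HORDIJK and H.C. TIJMS, "The Method of Successive Approximations and Markovian Decision Problems", Report BW 19/73, Mathematisch Centrum, Amsterdam, 1973.
9. B.L. MILLER and A.F. VEINOTT, Jr., "Discrete Dynamic Programming with a Small Interest Rate", *Ann. Math. Stat.* 40, 366-370 (1969).
10. A. SCHÖNHAGE and V. STRASSEN, "Schnelle Multiplikation großer Zahlen", *Computing* 7, 281-292 (1971).
11. H.T. SIEGELMANN and E.D. SONTAG, "On the Computational Power of Neural Nets", *J. Comput. System Sci.* 50, 132-150 (1995).
12. A.F. VEINOTT, Jr., "Discrete Dynamic Programming with Sensitive Discount Optimality Criteria", *Ann. Math. Stat.* 40, 1635-1660 (1969).
13. M. VOORHOEVE and A.J. VAN DER POORTEN, "Wronskian Determinants and the Zeros of Certain Functions", *Indag. Math.* 37, 417-424 (1975).
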